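# Integrality of the Tiering Relaxation by Squaring

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the central result of Leung, Quadrianto, Smola and Tsioutsiouliklis on web-scale tiering. For any nonnegative multipliers, the Lagrangian relaxation of the tiering problem has a binary solution, and this solution is optimal for the capacities it uses. The proof is the observation that the coordinatewise square of a solution is again a solution. It needs no unimodularity, flows, random thresholds or small perturbations. Multiplying two solutions shows in the same way that least solutions are nested. When the ratios of multipliers to penalties are non-increasing, we also recover the reduction to one variable per document and the convergence of the online solver, with an instance-dependent constant.

## 1 Introduction

Many selection problems ask for a cheap set of items subject to rules of the form "whoever takes this item must also take that one". Examples include the sharing of fixed costs [13] and the design of open-pit mines [12]. Such problems are tractable because their linear programming relaxations have binary solutions.

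Leung et al. [8] built a method for search engine tiering on this fact. Documents are spread over storage tiers of increasing latency, and a query must wait for its slowest document. Once the capacity limits are replaced by prices, the problem can be solved as a linear program with no loss of integrality. This is Lemma 3 of [8]. That paper states all its results as lemmas, and we take this one as its main theorem, since the method rests on it.

We prove the theorem in full from the identity

$$w=\tfrac12\,w^2+\tfrac12\,(2w-w^2). \tag{1}$$

If $w$ is feasible then so are $w^2$ and $2w-w^2$. Hence the square of an optimal point is optimal, and repeated squaring leads to a binary point. This is Theorem 1, and its proof uses no other result of this note. The remaining lemmas lead from the theorem to the solver of [8].

## 2 The Tiering Problem

Let $D$ be a finite set of documents and $Q$ a finite set of queries, both nonempty. Query $q$ has value $v_q>0$ and requests a nonempty set $D_q\subseteq D$. Each document is placed in one of $k\ge2$ tiers. A query pays a penalty $p_t>0$, weighted by its value, for each $t<k$ such that one of its documents lies beyond tier $t$. The first $t$ tiers together hold at most $C_t$ documents. We write $\bar C_t:=|D|-C_t$.

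### 2.1 Background

The integrality in question is classical. The relaxed feasible set is an order polytope [14], and Choquet had already identified the extreme monotone functions on an ordered set as indicators [4, Theorem 40.1]; see also [16]. Our contribution concerns only the proof. We know of three earlier types of argument.

The first, followed in [8], shows that the constraint matrix is totally unimodular and invokes the integrality theorem for such matrices [7]. Reductions to minimum cuts [12, 13] likewise rely on a general theorem. The second moves the fractional coordinates of a vertex by $\pm\varepsilon$. It needs the existence of an optimal vertex, a separate treatment of integral and fractional coordinates, and a suitably small $\varepsilon$. The third, and the shortest, is threshold rounding [2, 9]. It forms the binary points $\{w>\theta\}$ for all $\theta\in[0,1)$, represents $w$ as their integral, and concludes that one of them is no worse than $w$.

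Identity (1) replaces this family of roundings by two fixed polynomials. There is no parameter to choose or integrate over, and all coordinates are treated alike. It also brings two arguments together. Nesting of solutions is usually proved separately, by comparing two solutions with their minimum and maximum [15, 6]. That comparison says nothing when the two solutions coincide. We use $ab$ and $a+b-ab$ instead, and the case $a=b$ is then exactly the integrality proof.

The identity itself is not new. In operator algebras it shows that the extreme positive contractions are projections [11, Section 1.4], and its two polynomials describe polarization of the erasure channel [1]. We know of no earlier use of it for closure problems or their parametric versions, although so short an argument may be folklore. The step from prices to capacities is Everett's [5]. Our analysis of the solver uses standard ideas on incremental subgradient methods [10] and sharp minima [3].

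### 2.2 Integer Linear Program

We use the encoding of [8]. For $1\le t<k$, the variable $x_{dt}$ indicates that document $d$ lies beyond tier $t$, and $y_{qt}$ indicates that query $q$ must look beyond tier $t$. Let $P$ be the set of all $w=(x,y)$ with coordinates in $[0,1]$ such that

$$x_{dt}\ge x_{d,t+1},\qquad y_{qt}\ge y_{q,t+1},\qquad y_{qt}\ge x_{dt}\ \text{ for } d\in D_q, \tag{2}$$

whenever the indices are in range. Note that each constraint compares two coordinates. The tiering problem, which is program (4) of [8], reads

$$\text{minimize } v^\top yp\quad\text{over binary }(x,y)\in P\quad\text{subject to }\sum_d x_{dt}\ge\bar C_t\ \text{ for all }t. \tag{3}$$

Products, powers, floors and inequalities of vectors are coordinatewise. A *solution* is always an optimal point. All proofs are in Appendix A.

## 3 Convex Programming

### 3.1 Linear Program

Given multipliers $\lambda=(\lambda_1,\dots,\lambda_{k-1})\ge0$, the relaxation, which is program (5) of [8], is

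$$\text{minimize } c_\lambda(w):=v^\top yp-\mathbf 1^\top x\lambda\quad\text{over } w=(x,y)\in P. \tag{4}$$

**Theorem 1** *For every $\lambda\ge0$, program (4) has a binary solution. In fact, if $w$ solves (4) then so does $\lfloor w\rfloor$. Every binary solution $(x^*,y^*)$ of (4) also solves (3) with $\bar C_t=\sum_d x^*_{dt}$.*

As in [8], the capacities are read off from the solution. They cannot always be prescribed, as the following example from that paper shows.

**Example 1** *Take two tiers and one query requesting all of three documents, with $v=p=1$. At $\lambda=1/3$ the solutions of (4) are the constant vectors. Squaring carries the solution with entries $1/2$ through $1/4, 1/16,\dots$ to zero, which caches all three documents. For no $\lambda$ does a binary solution cache exactly one.*

### 3.2 Nested Solutions

Path following in [8] relies on solutions being monotone in $\lambda$. This follows on replacing the square by a product.

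**Lemma 2** *Let $0\le\lambda\le\lambda'$. If $a$ solves (4) for $\lambda$ and $b$ solves it for $\lambda'$, then $ab$ solves it for $\lambda$. Consequently (4) has a coordinatewise least solution $w(\lambda)$, this solution is binary, and $w(\lambda)\le w(\lambda')$.*

The proof does not use Theorem 1, so integrality and nesting come from one inequality.

### 3.3 Variable Reduction

Put $\mu_t:=\lambda_t/p_t$. The next lemma corresponds to Lemmas 5 and 6 of [8].

**Lemma 3** *If $\sum_d x_{dt}$ is strictly decreasing in $t$ for some solution of (4), then $\mu$ is non-increasing. If $\mu$ is non-increasing, then replacing $(p,\lambda)$ by $(\mathbf 1,\mu)$ does not change the solutions of (4).*

The second assertion needs its hypothesis, which Lemma 5 of [8] omits. Take one document, one query of value 1, $k=3$ and $\lambda=(0,3)$. The unique solution has $x=(1,1)$ for $p=(1,1)$, but $x=(0,0)$ for $p=(3,1)$, although $\mu=(0,3)$ in both cases.

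For the rest of this section assume, as [8] does for its solver, that $p=\mathbf 1$ and $\lambda_1\ge\dots\ge\lambda_{k-1}\ge0$. Let $g$ be the continuous function with $g(1)=0$ and slope $\lambda_t$ on $(t,t+1)$, with its outer pieces continued linearly beyond $[1,k]$. It is concave, so the following program is convex:

$$\text{minimize } F(z):=\sum_q v_q\max_{d\in D_q}z_d-\sum_d g(z_d)\quad\text{over } z\in B:=[1,k]^D. \tag{5}$$

This is program (8) of [8], with $f_\lambda(s-1)=-g(s)$. We follow the slopes specified there for $f_\lambda$; its formula (7) should have $\max(0,\chi-i)$ in place of $\max(0,i-\chi)$.

Write $h_t(s):=\min(1,\max(0,s-t))$ and $V:=\sum_q v_q$. The next lemma is Lemma 7 of [8].

**Lemma 4** *Let $p=\mathbf 1$ and let $\lambda\ge0$ be non-increasing. The minimum of (5) equals $V$ plus the minimum of (4). Solutions are carried to solutions by the maps*

$$z\mapsto\Big(x_{dt}=h_t(z_d),\ \ y_{qt}=h_t\big(\max_{d\in D_q}z_d\big)\Big)\qquad\text{and}\qquad (x,y)\mapsto\Big(z_d=1+\sum_t x_{dt}\Big).$$

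### 3.4 Online Algorithm

Let $m:=|Q|$. Then $F=\sum_q\ell_q$ with the convex losses

$$\ell_q(z):=v_q\max_{d\in D_q}z_d-\frac1m\sum_d g(z_d).$$

Algorithm 1 of [8] makes repeated passes, each visiting every query once. Steps are numbered from $n=100$. On visiting query $q_n$ it sets

$$z^{n+1}=\Pi_B\big(z^n-\eta_n\gamma^n\big),\qquad \gamma^n\in\partial\ell_{q_n}(z^n),\qquad \eta_n=n^{-1/2}, \tag{6}$$

where $\Pi_B$ is the Euclidean projection onto $B$.

**Lemma 5** *Let $p=\mathbf 1$ and let $\lambda\ge0$ be non-increasing. For any starting point and any order of queries within each pass, the iterate of (6) after $T$ steps satisfies $F(z)-\min_B F=O(T^{-1/2})$. The constant depends on the instance and on $\lambda$.*

This implies the rate $O(\sqrt{(\log T)/T})$ stated in Lemma 8 of [8].

## 4 Discussion

The tiering relaxation is integral because its feasible set is preserved by two polynomials whose average is the identity. The argument applies to any linear objective over any finite system of constraints $0\le w_i\le1$ and $w_i\ge w_j$. Compared with total unimodularity, it removes an entire layer of theory. Compared with threshold rounding, which is already short, the saving is smaller: the integral representation disappears, and one calculation covers nesting as well.

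Squaring is a statement about exact solutions. Taking the floor of an approximate solution can be costly, and there the best threshold remains the appropriate rounding.

## A Proofs

### A.1 Proof of Theorem 1

Let $w$ be a solution of (4); one exists because $P$ is compact and nonempty. The functions $s^2$ and $2s-s^2$ are increasing maps of $[0,1]$ into itself, so $w^2$ and $2w-w^2$ lie in $P$. Neither costs less than $w$, and by (1) their costs average to that of $w$. Thus $w^2$ is a solution. So are $w^4,w^8,\dots$ and their limit $\lfloor w\rfloor$, which is binary.

If $(x^*,y^*)$ is a binary solution of (4) and $(x,y)$ is feasible for (3) with $\bar C_t=\sum_d x^*_{dt}$, then $\lambda\ge0$ gives

$$v^\top yp=c_\lambda(x,y)+\mathbf 1^\top x\lambda\ \ge\ c_\lambda(x^*,y^*)+\mathbf 1^\top x^*\lambda=v^\top y^*p.$$

Since $(x^*,y^*)$ is itself feasible for (3), it solves (3). ∎

### A.2 Proof of Lemma 2

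The functions $rs$ and $r+s-rs$ map $[0,1]^2$ into $[0,1]$ and are non-decreasing in each argument. Hence $ab$ and $a+b-ab$ lie in $P$. Since $a-ab\ge0$ and $\lambda\le\lambda'$,

$$c_\lambda(a)-c_\lambda(ab)=c_\lambda(a-ab)\ \ge\ c_{\lambda'}(a-ab)=c_{\lambda'}(a+b-ab)-c_{\lambda'}(b)\ \ge\ 0.$$

So $ab$ is a solution for $\lambda$.

By compactness we may choose $a$ to have the least coordinate sum among solutions for $\lambda$. As $ab\le a$, this forces $ab=a$, and hence $a\le b$, for every solution $b$ for any $\lambda'\ge\lambda$. In particular $a$ is the least solution for $\lambda$, and $a\le w(\lambda')$. Taking $\lambda'=\lambda$ and $b=a$ gives $a^2=a$, so $a$ is binary. ∎

### A.3 Proof of Lemma 3

Put $A_t:=\sum_q v_qy_{qt}$ and $N_t:=\sum_d x_{dt}$, so that

$$c_\lambda(w)=\sum_t p_t\,(A_t-\mu_tN_t).$$

Call $(x_{\cdot t},y_{\cdot t})$ the $t$-th column of $w$. Overwriting column $t+1$ by column $t$, or column $t$ by column $t+1$, preserves (2). At a solution neither change lowers the cost, so

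$$\mu_{t+1}(N_t-N_{t+1})\le A_t-A_{t+1}\le\mu_t(N_t-N_{t+1}).$$

If $N_t>N_{t+1}$, then $\mu_{t+1}\le\mu_t$. This proves the first assertion.

For the second, note that column $t$ is feasible for the two-tier version of (4) with penalty 1 and multiplier $\mu_t$, whose objective is $A_t-\mu_tN_t$. If $\mu$ is non-increasing, Lemma 2 shows that the least solutions of these two-tier problems are non-increasing in $t$. They therefore form the columns of a point of $P$, which minimizes all the terms simultaneously. Hence the solutions of (4) are exactly the points of $P$ whose every column solves its two-tier problem. This condition depends on $(p,\lambda)$ only through $\mu$. ∎

### A.4 Proof of Lemma 4

For $s\in[1,k]$ we have $\sum_t h_t(s)=s-1$ and $\sum_t\lambda_th_t(s)=g(s)$. Also, $h_t(s)$ is non-decreasing in $s$ and non-increasing in $t$. So the first map sends any $z\in B$ to a point of $P$ with cost $F(z)-V$.

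Conversely, let $(x,y)\in P$ and $z_d=1+\sum_t x_{dt}$. By (2), $\max_{d\in D_q}z_d\le1+\sum_t y_{qt}$. Given $d$, choose $j\in\{1,\dots,k-1\}$ with $j\le z_d\le j+1$. Since $\sum_t h_t(z_d)=\sum_t x_{dt}$,

$$g(z_d)-\sum_t\lambda_tx_{dt}=\sum_t(\lambda_t-\lambda_j)\big(h_t(z_d)-x_{dt}\big)\ \ge\ 0.$$

Indeed, both factors are nonnegative for $t<j$ and nonpositive for $t>j$. Hence $F(z)-V\le c_\lambda(x,y)$. Neither map increases the objective, after the shift by $V$, so the minima agree and both maps preserve optimality. ∎

### A.5 Proof of Lemma 5

Let $F^*:=\min_BF$, and let $r(z)$ be the distance from $z$ to the convex set of minimizers in $B$. Let $R$ be the diameter of $B$. Let $L$ bound the norms of all subgradients of the piecewise linear functions $\ell_q$.

*Sharpness.* The set $\{(z,s):z\in B,\ F(z)\le s\le\max_BF\}$ is a polytope. At each vertex either $s>F^*$ or $r(z)=0$. So for some $\sigma>0$ we have $s-F^*\ge\sigma r(z)$ at all vertices. Since $r$ is convex, the inequality holds on the whole polytope. Thus

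$$F(z)-F^*\ge\sigma r(z)\quad\text{for all }z\in B. \tag{7}$$

*One pass.* Consider a pass other than the first, starting at step $n$, so that $z^n\in B$. Write $r_n:=r(z^n)$, and let $z^*$ be the minimizer nearest to $z^n$. For $n\le i<n+m$, the subgradient inequality and the nonexpansiveness of $\Pi_B$ give

$$\|z^{i+1}-z^*\|^2\le\|z^i-z^*\|^2-2\eta_i\big(\ell_{q_i}(z^i)-\ell_{q_i}(z^*)\big)+L^2\eta_n^2 .$$

We have $\|z^i-z^n\|\le mL\eta_n$ and $0\le\eta_n-\eta_i\le m\eta_n^2$. Replacing $z^i$ by $z^n$ and $\eta_i$ by $\eta_n$ in the middle term therefore changes it by at most $2mL(L+R)\eta_n^2$. Summing over the pass and using (7), we obtain

$$r_{n+m}^2\le r_n^2-2\sigma\eta_nr_n+K\eta_n^2,\qquad K:=mL^2+2m^2L(L+R).$$

*The rate.* Put $\rho_n:=r_n\sqrt n$, so that $\rho_n\le R\sqrt n$. For $n\ge\max\{m,(mR/\sigma)^2\}$ we have $(m/n)\rho_n^2\le\sigma\rho_n$, and so

$$\rho_{n+m}^2\le\Big(1+\frac mn\Big)\big(\rho_n^2-2\sigma\rho_n+K\big)\le\rho_n^2-\sigma\rho_n+2K.$$

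If $\rho_n\ge2K/\sigma$, then $\rho_{n+m}\le\rho_n$. Otherwise $\rho_{n+m}^2\le(2K/\sigma)^2+2K$. Hence $\rho_n$ is bounded over the starting steps of passes. Within a pass the iterate moves by at most $mL\eta_n$, so $r_n=O(n^{-1/2})$ at all steps. Finally $F(z^n)-F^*\le mLr_n$, and $n=T+100$ after $T$ steps. ∎
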